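# Penalising the complexity of the whole model: a minimax approach to priors for variance components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Gaussian additive model with $K$ components, of which $s$ are present. We construct a proper joint penalised complexity (PC) prior for the variances. Its posterior mean has total mean squared error within $C\{1+s\log(eK/s)\}$ of the predictor that knows the variances. The constant is universal: there is no condition on the sample size $n$, the ranks of the components, their confounding or the size of the signal. No estimator improves this order in the worst case. In contrast, independent PC priors have worst-case excess error of order $K\log n$ as soon as $K\ge4$. For $s\geq2$ and large $n$, no prior fixed in advance of the design does better than order $\min(K,s\log n)$. The main tool is an entropy bound for variance component models that does not involve $n$.

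## 1. Introduction

Hierarchical models are usually assembled from parts: a spline, a spatial effect, some random intercepts. Each part brings a variance, and each variance needs a prior. Simpson et al. (2017) proposed to treat every component as an extension of a base model and to penalise its distance from that model at a constant rate. For a Gaussian component, the resulting PC prior is exponential on the standard deviation.

Those authors pointed out that there was almost no theory for the models they cared about, namely those with several overlapping components. They asked for large sample and risk results, for robustness to mis-specification, and for an extension to high-dimensional sparse models. They also asked whether high dimensions really require heavy tails.

This paper answers these questions for Gaussian observations and squared error loss. Penalising complexity is minimax optimal when the penalty is applied to the whole model. It is not optimal when applied to one component at a time, and no change of tail repairs it.

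### 1.1 The model and the loss

We observe $y=x+\epsilon\in\mathbb R^n$, where $\epsilon\sim N(0,I)$ and $x$ is a sum of independent components $N(0,v_jR_j)$, $j=1,\dots,K$, independent of $\epsilon$. The *design* $(R_1,\dots,R_K)$ is any list of non-zero positive semi-definite matrices. The variances $v\in[0,\infty)^K$ are unknown. Write
$$R_v=\sum_jv_jR_j,\qquad \Sigma_v=I+R_v,\qquad P_v=N(0,\Sigma_v).$$
Let $p_v$ be the density of $P_v$, let $|v|=\sum_jv_j$, and let $|v|_0$ be the number of non-zero variances.

An oracle who knows $v$ uses $\hat x_v=y-\Sigma_v^{-1}y$. A prior $\pi$ gives $\hat x_\pi=\int\hat x_v\,\pi(dv\mid y)$. The *regret* of an estimator $\delta$ at $v_0$ is
$$E_{v_0}\|\delta-x\|^2-E_{v_0}\|\hat x_{v_0}-x\|^2=E_{v_0}\|\delta-\hat x_{v_0}\|^2 .$$
The loss is summed over all $n$ coordinates, so the oracle's own risk may be of order $n$.

We put $H(k)=k\log(eK/k)$ and $H(0)=0$. This function increases on $[0,K]$, with $H(k)\ge k$ and $\binom Kk\le e^{H(k)}$. The letters $c,C$ denote positive universal constants that may change from line to line.

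### 1.2 Outline

Section 2 reviews earlier theory. Section 3 defines the prior, Section 4 gives its properties, and Section 5 treats component-wise priors. Section 6 is a discussion. All proofs are in the appendices.

## 2. A short tour of existing theory

### 2.1 A few components

When $K=1$, $R_1=I$ and $n\ge3$, the James–Stein estimator has regret $2/(1+v)$ (Efron and Morris, 1973). For general mixed models, the cost of estimating the variances is described by second-order expansions (Prasad and Rao, 1990; Das, Jiang and Rao, 2004). These are asymptotic, keep $K$ fixed and require regularity of the design. Joint variance priors were developed by Fuglstad et al. (2020), and priors that select components by Scheipl, Fahrmeir and Kneib (2012). Neither paper is concerned with regret bounds.

### 2.2 Many components

Sparse additive models have frequentist theory (Koltchinskii and Yuan, 2010) and Bayesian theory (Suzuki, 2012; Yang and Tokdar, 2015). These results control the total risk up to a constant factor. For splines, such a bound allows the regret to grow like a power of $n$.

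The closest work is Gao, van der Vaart and Zhou (2020). For linear models of the mean, they combine an exponential penalty on the fitted vector with the model-size weights of Castillo and van der Vaart (2012). They also cancel the normalising constant of each model. We borrow this architecture. Their bound charges a component for its rank, while ours charges it as one parameter.

### 2.3 Priors that count models

Spreading a prior evenly over distinguishable models is a known route to Jeffreys' prior (Ghosal, Ghosh and Ramamoorthi, 1997). Ghosal, Lember and van der Vaart (2008) study how model weights affect logarithmic losses. Our posterior bound sums square roots of prior masses, as in Walker (2004). These methods need an entropy bound, and Theorem 1 supplies one that holds for every design.

## 3. A joint penalised complexity prior

### 3.1 A principled definition

Let $\ell_1,\dots,\ell_n$ be the logarithms of the eigenvalues of $\Sigma_w^{-1}\Sigma_v$. The Bhattacharyya divergence is
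$$D(v,w)=-\log\int\sqrt{p_vp_w}=\tfrac12\sum_i\log\cosh(\ell_i/2).$$
Let $V_S$ be the set of $v$ whose positive coordinates are exactly those in $S\subset\{1,\dots,K\}$.

**Definition 1.** Points $v,w$ are *comparable within $\kappa$* if $\Sigma_v\preceq\kappa\Sigma_w$ and $\Sigma_w\preceq\kappa\Sigma_v$. They are *$k$-close* if they are comparable within $5/4$ and $D(v,w)\le k$. A *cell* is a measurable subset of some $V_S$ whose points are pairwise $|S|$-close.

We modify the four principles of Simpson et al. as follows.

**Principle 1: Occam's razor.** A model with $k$ components receives the factor $e^{-AH(k)}$, where $A$ is a sufficiently large universal constant.

**Principle 2: Complexity of the whole model.** Distance from the base model $v=0$ is measured through the law of $y$. We use either
$$d_{\rm KL}(v)=\sqrt{2\,{\rm KL}(P_v\|P_0)}=\sqrt{{\rm tr}R_v-\log\det\Sigma_v}\qquad\text{or}\qquad d_{\rm B}(v)=\sqrt{8D(v,0)} .$$
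These agree to first order at the base model.

**Principle 3: Constant rate penalisation per distinguishable model.** For $v\in V_S$, let $U(v)$ be the set of points of $V_S$ that are $|S|$-close to $v$. We apply the factor $e^{-\lambda d}$ to the measure
$$\nu_S(dv)=\frac{dv}{{\rm Vol}\,U(v)} ,$$
where $dv$ and ${\rm Vol}$ denote Lebesgue measure on $V_S$, and $\nu_\emptyset=\delta_0$.

**Principle 4: User-defined scaling.** The user chooses $\lambda\in(0,1]$.

The *joint PC prior* is
$$\pi(dv)\propto\sum_S e^{-AH(|S|)}\,e^{-\lambda d(v)}\,\nu_S(dv). \tag{3.1}$$
The terms are not normalised separately.

When $U(v)$ is nearly a Fisher information ellipsoid, $\nu_S$ is nearly proportional to Jeffreys' measure
$$J_S(dv)=\sqrt{\det F_S(v)}\,dv,\qquad F_S(v)_{ij}=\tfrac12{\rm tr}(\Sigma_v^{-1}R_i\Sigma_v^{-1}R_j),\quad i,j\in S .$$
Using $J_S$ in (3.1), with $J_\emptyset=\delta_0$, gives the *Jeffreys version*. Its unnormalised density is available in closed form.

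### 3.2 How many distinguishable models are there?

A set $\{v:D(v,v_0)\le r\}$ need not resemble an ellipsoid. The variance in a single direction can change by a factor $e^{cr}$ within it, and the $R_j$ need not commute. Nevertheless, its entropy obeys the same bound as a Euclidean ball.

**Theorem 1.** *For every design, every $v_0$, every $r>0$ and every $S$ of size $k\ge1$, the set $\{v\in V_S:D(v,v_0)\le r\}$ can be partitioned into at most $(2+r/k)^{Ck}$ cells.*

The proof is in Appendix A.

## 4. Some properties of the joint prior

### 4.1 Risk results for every design

Put $\Gamma(v)=0$ if the prior uses $d_{\rm B}$, and $\Gamma(v)=\lambda d_{\rm KL}(v)$ if it uses $d_{\rm KL}$. For a true value $v_0$, define
$$\psi(v)=\|\hat x_v-\hat x_{v_0}\|^2+D(v,v_0)+H(|v|_0).$$
The three terms measure error in prediction, error in the covariance, and model size. Angle brackets denote posterior expectation over $v$.

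**Theorem 2.** *The joint PC prior is proper. For every $n$, $K$ and design, and every $v_0$ with $|v_0|_0=s$,*
$$\log E_{v_0}\exp(c\langle\psi\rangle)\le C\{1+H(s)+\Gamma(v_0)\}. \tag{4.1}$$
*In particular,*
$$E_{v_0}\|\hat x_\pi-x\|^2\le E_{v_0}\|\hat x_{v_0}-x\|^2+C\{1+s\log(eK/s)+\Gamma(v_0)\}.$$
*The same holds for the Jeffreys version with $H(s)$ replaced by $s\log(eK)$.*

The oracle's risk appears with constant one. At the base model the regret is bounded, however many superfluous components are included. No identifiability is assumed, and the $R_j$ may be linearly dependent.

The rate cannot be improved.

**Theorem 3.** *For $1\le s\le K$ there is a design in which every estimator has regret at least $cH(s)$ at some $v_0\in\{0,1\}^K$ with $|v_0|_0\le s$.*

Hence the minimax regret in the least favourable design has order $s\log(eK/s)$. The prior based on $d_{\rm B}$ attains this order for all $s$ simultaneously.

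### 4.2 Mis-specification

**Corollary 1.** *Suppose that in truth $x\sim N(\mu,R_*)$, for any $\mu$ and any $R_*\succeq0$. Let $P_*$ be the law of $y$ and $\hat x_*=E_*(x\mid y)$. Then the joint PC prior satisfies*
$$E_*\|\hat x_\pi-\hat x_*\|^2\le C\inf_v\{1+{\rm KL}(P_*\|P_v)+H(|v|_0)+\Gamma(v)\}.$$

This covers approximate sparsity and omitted components. Taking $R_*=0$ gives a frequentist risk bound for a fixed signal.

### 4.3 Are heavy tails necessary?

They are not. With $d=d_{\rm KL}$, the distance has a finite exponential moment under (3.1). Since $d_{\rm KL}(v_0)^2\le E_{v_0}\|x\|^2$, we have $\Gamma(v_0)\le1$ whenever $\lambda^{-2}\ge E_{v_0}\|x\|^2$. So an exponential tail gives the optimal rate in every dimension, provided the user does not underestimate the overall size of the signal. The distance $d_{\rm B}$ grows more slowly and gives heavy tails for the variances. Its benefit is that this proviso disappears.

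## 5. The component-wise case

A prior can be carried from one model to another only if the components are scaled. Call a design *standardised* if all diagonal entries of all the $R_j$ equal one number $a\in(0,1]$. After rescaling $y$, this means that each component has marginal variance $v_j$ and the noise has variance $1/a$.

Let $\mathcal R_n(\pi,s)$ be the supremum of the regret of $\hat x_\pi$ over standardised designs with $n$ observations and over $v_0$ with $|v_0|=1$ and $|v_0|_0\le s$. The same $\pi$ is used for all these designs. The true total variance is one, so large signals play no part.

### 5.1 Independent PC priors

Let $f$ be a bounded, continuous and positive density on $[0,\infty)$. Choose $S$ with probability $\alpha_S$, draw $\sqrt{v_j}$ independently from $f$ for $j\in S$, and set the other variances to zero. Assume $\alpha_{\{1,\dots,K\}}>0$.

This class contains independent PC, half-Cauchy and half-normal priors. It also contains the spike-and-slab PC prior that Simpson et al. suggest for sparse problems.

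**Theorem 4.** *For any such prior with $K\ge4$, and all $n\ge n_0(\pi)$,*
$$\mathcal R_n(\pi,s)\ge cs\log n\quad(3\le s\le K),\qquad \mathcal R_n(\pi,K)\le CK\log n .$$
*If every $\alpha_S$ is positive, then also $\mathcal R_n(\pi,s)\le Cs\log n$.*

Four components are thus enough for unbounded regret. The cause is underfitting. When one component nearly imitates the sum of three others, the three spikes at zero multiply. The posterior then prefers the imitation, despite a log likelihood ratio of order $\log n$ against it.

### 5.2 Any prior that ignores the design

Dependence between the variances, atoms and heavy tails cannot solve the problem.

**Theorem 5.** *Let $2\le s<K$ and $n\ge K^C$. Let $\pi$ be any probability measure on $[0,\infty)^K$ with $\pi(|v|\le n)\ge1/2$. It may depend on $n$, $K$ and $s$. Then*
$$\mathcal R_n(\pi,1)\ge cK\qquad\text{or}\qquad\mathcal R_n(\pi,s)\ge cs\log n .$$

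With at most two active components and $n$ large, every fixed prior therefore pays order $K$ in some design. The joint PC prior pays at most order $\log K$ in all of them.

## 6. Discussion

Base models, distances and a constant rate of penalisation do lead to optimal prediction. What has to be given up is the convenience of fixing the prior before the design is known.

The results have limits. The observations are Gaussian with known noise variance, and we have not optimised the constants, including $A$. We make no claim that the posterior can be sampled efficiently. The designs in Section 5 are built to be difficult, and those theorems do not say that independent PC priors fail in typical applications. They also do not cover priors that use the design or the noise level, such as the variance-weight prior of Simpson et al. A version of Theorem 2 for Poisson or binary responses remains open.

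## Appendix A. Proof of Theorem 1

### A.1 Tools

We use two published results.

**(F1)** (Sra, 2016.) The square root of $\log\det\{(X+Y)/2\}-\frac12\log\det(XY)$ is a metric on positive definite matrices. Hence $\sqrt D$ satisfies the triangle inequality.

**(F2)** (de Carli Silva, Harvey and Sato, 2016, extending Batson, Spielman and Srivastava, 2012.) For positive semi-definite $q\times q$ matrices $B_j$ of any rank, there are weights $\omega_j\ge0$, at most $Cq$ of them non-zero, with $\sum B_j\preceq\sum\omega_jB_j\preceq2\sum B_j$.

We also use an elementary comparison. Put $X(v,w)=\Sigma_w^{-1/2}(\Sigma_v-\Sigma_w)\Sigma_w^{-1/2}$, which for fixed $w$ is linear in $v-w$.

**(F3)** We have $\log\cosh(\ell/2)\asymp\min(\ell^2,|\ell|)$. So if $v,w$ are comparable within a universal constant, then $D(v,w)\asymp\|X(v,w)\|_F^2$.

### A.2 Counting up to comparability

Let $W$ be the set in the theorem and put $\rho=32+r/k$. By (F1), any two points of $W$ have $D\le4r$. Let $\mathcal P\subset W$ be a finite set in which no two points are comparable within $80$. We show that $|\mathcal P|\le\rho^{Ck}$, by giving short codes to half of its points.

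*Step 1: reference points.* Draw $v,v^{(1)},v^{(2)},\dots$ independently and uniformly from $\mathcal P$. For $j\in S$, let $i_j$ be the first $i$ with $v_j^{(i)}\ge v_j$. By exchangeability, $\Pr(i_j>m)\le1/(m+1)$. Thus
$$E\log i_j\le\sum_{m\ge1}\frac{\log(1+1/m)}{m+1}\le1 .$$
We can therefore fix the sequence $(v^{(i)})$ so that at least half of the $v\in\mathcal P$ satisfy
$$\sum_j\log i_j\le2k. \tag{A.1}$$

Fix such a $v$ and put $t_j=\log(v_j^{(i_j)}/v_j)\ge0$. For each $i\ge1$ and each power of two $t\ge\rho i^2$, form the group
$$G_{i,t}=\{j:i_j=i,\ t\le t_j<2t\}.$$
We build a vector $w$ that approximates $v$. If $j$ lies in no group, then $t_j<2\rho i_j^2$, and we set $w_j=v_j$.

*Step 2: sparsifying a group.* Let $G=G_{i,t}$, and put $M_j=v_j\Sigma_v^{-1/2}R_j\Sigma_v^{-1/2}$ and $M=\sum_{j\in G}M_j$. Then
$$M\preceq e^{-t}\,\Sigma_v^{-1/2}\Sigma_{v^{(i)}}\Sigma_v^{-1/2}.$$
Since $t\ge32$, each eigenvalue of $\Sigma_v^{-1}\Sigma_{v^{(i)}}$ above $e^{t/2}$ contributes at least $t/10$ to $D(v^{(i)},v)\le4r$. Let $Q$ project onto the eigenvectors of $M$ with eigenvalue above $e^{-t/2}$. Its rank is therefore at most $40r/t$.

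If $Q=0$, set $\omega_j=0$ on $G$. Otherwise split $G$ into $\lceil|G|/t\rceil$ bins of size at most $t$. Apply (F2) to the matrices
$$QM_jQ\ \oplus\ e_{{\rm bin}(j)}e_{{\rm bin}(j)}^T ,$$
where the first block is restricted to the range of $Q$ and the $e_b$ are coordinate vectors. Their dimension is at most $(80r+k)/t$, so at most $C\rho k/t$ weights are non-zero. The second block forces $\omega_j\le2t$. Raise to $1$ every non-zero weight below $1$.

In both cases put $w_j=\omega_jv_j$ on $G$ and $M'=\sum_G\omega_jM_j$. With $Q^\perp=I-Q$, we have
$$QMQ\preceq QM'Q\preceq3QMQ,\qquad Q^\perp M'Q^\perp\preceq2te^{-t/2}I .$$
Every $Y\succeq0$ satisfies $Y\preceq2QYQ+2Q^\perp YQ^\perp$ and $QYQ\preceq2Y+2Q^\perp YQ^\perp$. Also $QMQ\preceq M\preceq QMQ+e^{-t/2}I$. Hence
$$M'\preceq6M+5te^{-t/2}I,\qquad M\preceq2M'+5te^{-t/2}I .$$
Each $t\ge32$ occurs in at most $t$ groups, so the error terms sum to less than $I/2$. Summing over the groups, and including the noise and the ungrouped components, gives
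$$\tfrac14\Sigma_v\preceq\Sigma_w\preceq7\Sigma_v. \tag{A.2}$$

*Step 3: the code.* For each $j$, record either that $w_j=0$ or the pair of positive integers $(i_j,z_j)$, where
$$z_j=1+\lfloor\log(v_j^{(i_j)}/w_j)\rfloor .$$
This determines $w_j$ within a factor $e$. By (A.2), two points with the same code are comparable within $28e<80$. So distinct points of $\mathcal P$ have distinct codes.

An ungrouped $j$ has $z_j\le3\rho i_j^2$, and a surviving $j\in G_{i,t}$ has $z_j\le3t$. By (A.1),
$$\sum_{j:w_j>0}\log(i_jz_j)\le k\log(3\rho)+6k+\sum_{i\ge1}\ \sum_{t=2^h\ge\rho i^2}\frac{C\rho k}{t}\log(3t)\le Ck\log\rho .$$
The sum of $\prod_{j:w_j>0}(i_jz_j)^{-2}$ over all possible codes is $(1+\zeta(2)^2)^k\le4^k$. Each code that occurs contributes at least $\rho^{-2Ck}$. Hence $|\mathcal P|\le2\cdot4^k\rho^{2Ck}$, as claimed.

### A.3 From comparability to cells

Take $\mathcal P$ maximal. Every point of $W$ is then comparable within $80$ to some $u\in\mathcal P$. For the points $v$ assigned to a given $u$, the matrices $X(v,u)$ lie in a linear space of dimension at most $k$.

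Give this space the norm $\max(\|\cdot\|_{\rm op},\|\cdot\|_F/\sqrt k)$. By (F3), these matrices lie in a ball of radius $C\sqrt\rho$. Since $\Sigma_v\succeq\Sigma_u/80$, (F3) also shows that two of the points are $k$-close if their matrices are within a small universal distance. The volumetric covering bound splits the ball into $(C\sqrt\rho)^k$ sets of that diameter. This proves the theorem. ∎

## Appendix B. Proofs for Section 4

Write $E_0=E_{v_0}$, $\Sigma_0=\Sigma_{v_0}$, $\Lambda_v=p_v/p_{v_0}$ and
$$\mathcal L_v=\|\hat x_v-\hat x_{v_0}\|^2=\|(\Sigma_v^{-1}-\Sigma_0^{-1})y\|^2 .$$

### B.1 A general posterior bound

**Lemma 1.** *There is a universal $c_1>0$ with the following property. If $\mu$ is a probability measure on points that are $k$-close to $w$, then*
$$E_0\Big(\int e^{c_1\mathcal L_v}\Lambda_v\,d\mu\Big)^{1/2}\le\exp\{Ck-2c_1D(w,v_0)\}.$$

*Proof.* The integral is at most $\Lambda_we^{2c_1\mathcal L_w}Z$, where
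$$Z=\int\frac{p_v}{p_w}\exp\{2c_1\|(\Sigma_v^{-1}-\Sigma_w^{-1})y\|^2\}\,d\mu .$$
By Hölder's inequality, the expectation is at most
$$\big(E_0\Lambda_w^{1/3}e^{4c_1\mathcal L_w/3}\big)^{3/4}\,(E_wZ^2)^{1/4}.$$

Let $1+\delta_i\in[4/5,5/4]$ be the eigenvalues of $\Sigma_v^{-1}\Sigma_w$. Apply Jensen's inequality, substitute $y=\Sigma_w^{1/2}z$ and use $\Sigma_w\succeq I$. For small $c_1$, (F3) gives
$$E_wZ^2\le\sup_v\prod_i\frac{1+\delta_i}{(1+2\delta_i-8c_1\delta_i^2)^{1/2}}\le\sup_v e^{C\sum\delta_i^2}\le e^{Ck}.$$

For the other factor, put $\Omega=(2\Sigma_0^{-1}+\Sigma_w^{-1})/3$ and $\Delta=\Sigma_w^{-1}-\Sigma_0^{-1}$. Let $q_i$ be the eigenvalues of $\Sigma_w^{-1}\Sigma_0$. Then $p_{v_0}^{2/3}p_w^{1/3}$ is $e^{-D'}$ times the $N(0,\Omega^{-1})$ density, where
$$D'=\tfrac12\sum_i\Big\{\log\frac{2+q_i}3-\frac13\log q_i\Big\}\ge cD(w,v_0).$$
The inequality holds because each summand has order $\min(\log^2q_i,|\log q_i|)$.

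Since $\Omega\preceq I$, we have $\mathcal L_w\le y^T\Delta\Omega^{-1}\Delta y$. Under $N(0,\Omega^{-1})$ this quadratic form is distributed as $\sum b_i^2z_i^2$, with independent standard normal $z_i$ and $b_i=3(q_i-1)/(2+q_i)$. Here $|b_i|\le3$ and $\sum b_i^2\le CD(w,v_0)$. So, for small $c_1$,
$$E_0\Lambda_w^{1/3}e^{4c_1\mathcal L_w/3}\le\exp\Big(-D'+3c_1\sum b_i^2\Big)\le e^{-3c_1D(w,v_0)}. \qquad∎$$

**Lemma 2.** *There is a universal $A_0$ with the following property. Let $\Pi$ be a finite prior measure, let $T\ge1$, and let $B$ be a set of points $T$-close to $v_0$ with $\Pi(B)>0$. Suppose that every cell $\mathcal C\subset V_S$, for every $S$, satisfies*
$$\Pi(\mathcal C)\le\Pi(B)\exp\Big\{T-A_0H(|S|)+c_1\sup_{v\in\mathcal C}D(v,v_0)\Big\}. \tag{B.1}$$
*Then $\log E_0\exp(c_1\langle\psi\rangle/4)\le CT$.*

*Proof.* Put $N=\int e^{c_1\psi}\Lambda_v\,d\Pi$ and $N_0=\int\Lambda_v\,d\Pi$. Split each $V_S$, with $|S|=k$, into shells $r-1\le D(v,v_0)<r$ for $r=1,2,\dots$. By Theorem 1, each shell splits into at most $\exp(Ck+c_1r/2)$ cells. This is also true for $k=0$.

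Subadditivity of the square root, Lemma 1 and (B.1) give
$$E_0N^{1/2}\le\{\Pi(B)e^T\}^{1/2}\sum_{k=0}^K\binom Kk e^{Ck-(A_0-c_1)H(k)/2}\sum_{r\ge1}e^{c_1r/2+c_1r-2c_1(r-1)}.$$
For large $A_0$, both sums are bounded by universal constants.

Next, let $1+\delta_i$ be the eigenvalues of $\Sigma_v^{-1}\Sigma_0$. By Jensen's inequality and (F3),
$$\Pi(B)\,E_0N_0^{-1}\le\sup_{v\in B}E_0\Lambda_v^{-1}=\sup_{v\in B}\prod_i(1-\delta_i^2)^{-1/2}\le e^{CT}.$$
Finally,
$$E_0e^{c_1\langle\psi\rangle/4}\le E_0(N/N_0)^{1/4}\le(E_0N^{1/2})^{1/2}(E_0N_0^{-1})^{1/4}\le e^{CT}. \qquad∎$$

### B.2 Proof of Theorem 2

Let $\Pi$ be the right-hand side of (3.1).

*Mass of a cell.* A cell $\mathcal C\subset V_S$ is contained in $U(v)$ for each $v\in\mathcal C$, so $\nu_S(\mathcal C)\le1$.

For the Jeffreys version, put $k=|S|\geq1$ and fix $w\in\mathcal C$. On $\mathcal C$ we have $F_S(v)\preceq(5/4)^2F_S(w)$ and $(v-w)^TF_S(w)(v-w)\le Ck$. A Euclidean ball of radius $C\sqrt k$ in $\mathbb R^k$ has volume at most $C^k$, so $J_S(\mathcal C)\le C^k$. If $F_S(w)$ is singular, the mass is zero.

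*Propriety.* By Theorem 1, the mass of $\{D(v,0)\le r\}$ under $\nu_S$ or $J_S$ grows polynomially in $r$. Both distances satisfy $d\ge2\sqrt{D(v,0)}$, because ${\rm KL}\ge2D$. Hence $\int e^{\lambda d/2}d\Pi<\infty$.

*Mass near the truth.* If $s=0$, take $B=\{0\}$. Otherwise let $S_0$ be the support of $v_0$ and take $B=U(v_0)$.

Let $v\in B$ and $w\in U(v)$. Then $w$ and $v_0$ are comparable within $25/16$, and $D(w,v_0)\le4s$. By (F3) and the convexity of $V_{S_0}$, the point $v_0+c(w-v_0)$ lies in $B$ for a universal $c$. Thus ${\rm Vol}\,U(v)\le c^{-s}{\rm Vol}\,B$, and so $\nu_{S_0}(B)\ge c^s$.

For the Jeffreys version with $s\ge1$, put $\|u\|_*=\|\Sigma_0^{-1/2}R_u\Sigma_0^{-1/2}\|_F$. Take $B=\{v\ge0:\|v-v_0\|_*\le1/10\}$, whose points are $1$-close to $v_0$. Start from $w=v_0$ and let $S$ be the current support. If some $u\in\mathbb R^S$ with $\|u\|_*\le1/(10s)$ has $w+u\notin V_S$, move along $u$ until a coordinate first vanishes. Repeat while this is possible.

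If the process reaches $0$, then $0\in B$ and $J_\emptyset(B)=1$. Otherwise it stops after at most $s-1$ moves, with
$$\{w+u:u\in\mathbb R^S,\ \|u\|_*\le1/(10s)\}\subset V_S\cap B .$$
As $V_S$ contains no line, $F_S(v_0)$ is non-singular. On $B$ we have $F_S(v)\succeq cF_S(v_0)$. So $J_S(B)$ is at least $c^s$ times the volume of a Euclidean ball of radius $c/s$ in $\mathbb R^{|S|}$. In either case, $J_S(B)\ge(cs^{-3/2})^s$ for some $S\subset S_0$.

*The penalty.* We claim that for $u\in B$ and every $v$,
$$\lambda\{d(u)-d(v)\}\le C\{1+s+\Gamma(v_0)\}+c_1D(v,v_0). \tag{B.2}$$
For $d_{\rm B}$, (F1) bounds the left side by $\sqrt{8s}+\sqrt{8D(v,v_0)}$, which is enough.

For $d_{\rm KL}$, put $X=X(u,v_0)$, so that $\|X\|_{\rm op}\le1/4$ and $\|X\|_F^2\le Cs$. Direct calculation gives
$$d(u)^2=d(v_0)^2+2\,{\rm KL}(P_u\|P_{v_0})+{\rm tr}(R_{v_0}X).$$
The middle term is at most $Cs$. Split $R_{v_0}=R'+R''$ according to eigenvalues at most $1$ and above $1$. Since $t-\log(1+t)\asymp\min(t,t^2)$, we have $\|R'\|_F^2+{\rm tr}R''\le Cd(v_0)^2$. Also
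$${\rm tr}(R_{v_0}X)\le\|R'\|_F\|X\|_F+\|X\|_{\rm op}\,{\rm tr}R''.$$
Hence $d(u)\le C\{d(v_0)+\sqrt s\}$, and (B.2) follows because $d(v)\ge0$.

*Conclusion.* Take $A$ large enough that $C^ke^{-AH(k)}\le e^{-A_0H(k)}$. The bounds above give (B.1) with $T=C\{1+H(s)+\Gamma(v_0)\}$. For the Jeffreys version we add $Cs\log s$, and $H(s)+s\log s=s\log(eK)$. Lemma 2 gives (4.1). The regret bound follows from Jensen's inequality, since $\|\hat x_\pi-\hat x_{v_0}\|^2\le\langle\psi\rangle$. ∎

### B.3 Proof of Corollary 1

Fix $v_0$. The variational inequality $E_*g\le{\rm KL}(P_*\|P_{v_0})+\log E_0e^g$ and (4.1) bound $E_*\|\hat x_\pi-\hat x_{v_0}\|^2$ as required. It remains to compare $\hat x_{v_0}$ with $\hat x_*$.

Put $\Sigma_*=I+R_*$, $\Delta=\Sigma_0^{-1}-\Sigma_*^{-1}$ and $\Omega=(\Sigma_0^{-1}+\Sigma_*^{-1})/2\preceq I$. Let $q_i$ be the eigenvalues of $\Sigma_0^{-1}\Sigma_*$. Using $\Delta^2\preceq\Delta\Omega^{-1}\Delta$,
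$$E_*\|\hat x_{v_0}-\hat x_*\|^2={\rm tr}(\Delta^2\Sigma_*)+\|\Sigma_0^{-1}\mu\|^2\le\sum_i\frac{2(q_i-1)^2}{1+q_i}+\mu^T\Sigma_0^{-1}\mu .$$
This is at most $8\,{\rm KL}(P_*\|P_{v_0})$, because $q-1-\log q\ge(q-1)^2/\{2(1+q)\}$. ∎

### B.4 Proof of Theorem 3

Let the $R_j$ project onto disjoint blocks of $L$ coordinates, and put $N=\lfloor K/s\rfloor$.

If $N<16$, take $L=1$. Let $v_1,\dots,v_s$ be independent fair coin flips and set the other variances to zero. Each of the $s$ coordinates has the same positive Bayes regret, and $H(s)\le Cs$.

If $N\ge16$, take $L=\lceil\log N\rceil$. Form $s$ groups of $N$ components, and independently in each group give variance $1$ to one uniformly chosen component. Given an estimator, guess that the active block in a group is the one where the estimate has largest norm. Since ${\rm KL}(N(0,2)\|N(0,1))\le1/6$, Fano's inequality shows that the guess is wrong with probability at least
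$$1-(L/6+\log2)/\log N\ge1/2 .$$

On the active block, the oracle has squared norm distributed as $\chi^2_L/2$. A wrong guess forces a loss in that group of at least half this amount. Chernoff's bound gives
$$\Pr(\chi^2_L<L/16)\le(e/16)^{L/2}\le1/4\qquad(L\ge2). \tag{B.3}$$
So each group has Bayes regret at least $L/256$, and $sL\ge cH(s)$. ∎

## Appendix C. Proofs for Section 5

### C.1 The designs

A *panel* of even size $m$ is a list of linear forms in $v$, with non-negative coefficients, whose sum is $|v|$. Each form $h$ contributes a block of $m$ independent $N(0,1+h(v))$ observations.

Take any panels that use at most $n-2$ coordinates, and let the other coordinates be pure noise. This gives diagonal $R_j$ with equal traces, at most $n$. Within each block, pair the coordinates, and map each pair to the sine and cosine of a separate Fourier frequency. The $R_j$ become circulant, so the design is standardised. This orthogonal map does not change the regret.

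We need two facts about a block. First, for $h,h_0\ge0$,
$${\rm KL}\{N(0,1+h_0)\|N(0,1+h)\}\le(h-h_0)^2/4. \tag{C.1}$$
Second, let $h_0\in[0,1]$ and $\gamma\in(0,1]$. Let $\mathcal E$ be the event that the block's mean square is within $\gamma/2$ of $1+h_0$. Then
$$\Pr\nolimits_{h_0}(\mathcal E^c)\le\frac{32}{m\gamma^2},\qquad\Pr\nolimits_h(\mathcal E)\le e^{-m\gamma^2/288}\quad\text{if }|h-h_0|>\gamma. \tag{C.2}$$
The first bound is Chebyshev's inequality. For the second, $\chi^2_m/m$ must deviate from $1$ by $\gamma/6$ in a specified direction, and Chernoff's bound applies.

Fix a proper subset $G$ of the components, with $|G|=s$, and a probability vector $\theta$ supported on $G$. Put
$$b=\sum_{j\in G}v_j,\qquad b'=|v|-b,\qquad u_j=v_j+\theta_jb'\quad(j\in G).$$
The *imitation design* consists of the panel $(u_j)_{j\in G}$ of size $m$ and the panel $(b,b')$ of size $L\ge2$. Only the second panel can distinguish $v=\theta$ from a unit variance placed outside $G$.

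With $\eta=m^{-1/2}$ and $\gamma=m^{-9/20}$, define
$$O=\{b\le\eta,\ |b'-1|\le\eta\},\qquad N_\theta=\{b\ge\tfrac12,\ \max_{j\in G}|u_j-\theta_j|\le\gamma\}.$$
On $N_\theta$ we have $\big||v|-1\big|\le s\gamma$. Since $v_j-\theta_jb=u_j-\theta_j|v|$, it follows that
$$|v_j/b-\theta_j|\le4\gamma\qquad\text{on }N_\theta,\text{ for }j\in G\text{ with }\theta_j\le1/s. \tag{C.3}$$

**Lemma 3.** *Suppose that $m^{1/10}\ge256s$ and that a prior $\mu$ satisfies*
$$\mu(O)\ge e^{12L}\{\mu(N_\theta)+e^{-m^{1/10}/288}\}. \tag{C.4}$$
*In the imitation design, its regret at $\theta$ on the block of $b$ alone is at least $L/3200$.*

*Proof.* Let $\Lambda_v=p_v/p_\theta$. On $O$ we have $\sum_j|u_j-\theta_j|\le2\eta$, so (C.1) gives ${\rm KL}(P_\theta\|P_v)\le1+5L/4$. Since $E_\theta(\log\Lambda_v)_+\le1$, we get $E_\theta(\log\Lambda_v)_-\le2+5L/4$. By the inequalities of Jensen and Markov, with probability at least $3/4$,
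$$\int\Lambda_v\,d\mu\ge\mu(O)e^{-8-5L}\ge\mu(O)e^{-9L}.$$

Let $\mathcal E$ be the intersection of the events in (C.2) for the $s$ blocks $u_j$, with $h_0=\theta_j$. Then $P_\theta(\mathcal E)\ge7/8$, and
$$E_\theta\Big[1_{\mathcal E}\int_{b\ge1/2}\Lambda_v\,d\mu\Big]\le\mu(N_\theta)+e^{-m^{1/10}/288}.$$
By Markov's inequality and (C.4), with probability at least $1/2$ the posterior mass of $\{b\ge1/2\}$ is at most $8e^{-3L}<1/10$.

In that case $\langle1/(1+b)\rangle\ge0.6$, while the oracle uses $0.5$. By (B.3), the observations in the block of $b$ have squared norm at least $L/8$ with probability at least $3/4$. So the loss is at least $L/800$ with probability at least $1/4$. ∎

### C.2 Proof of Theorem 4

By monotonicity in $s$, it suffices to prove the lower bound for $3\le s<K$. Let $\theta$ be uniform on $G$. Let $m$ and $L$ be the largest even integers not exceeding $n/(2s)$ and $(s\log m)/400$, respectively.

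Given the full model, each variance has mass of order $\sqrt\eta$ on $[0,\eta/s]$, and $b'$ has a density bounded below near $1$. So $\pi(O)\ge c_\pi\eta^{s/2+1}$.

For large $n$, (C.3) gives $v_j\ge1/(4s)$ on $N_\theta$ for all $j\in G$. The prior density of $v_j$ is bounded there. Given $b'$, each such $v_j$ is confined to an interval of length $2\gamma$. So $\pi(N_\theta)\le C_\pi\gamma^s$.

Since $s\ge3$,
$$\eta^{s/2+1}/\gamma^s=m^{s/5-1/2}\ge m^{s/30},\qquad\text{whereas}\qquad e^{12L}\le m^{0.03s}.$$
Thus (C.4) holds for large $n$, and Lemma 3 gives the lower bound.

For the upper bounds, let $S$ contain the support of $v_0$ and have $\alpha_S>0$. Put
$$B=\{v\in V_S:\max_j|v_j-v_{0j}|\le1/(10Kn)\}.$$
In a standardised design $\|R_j\|_F\le{\rm tr}R_j\le n$, so the points of $B$ are $1$-close to $v_0$. Also $\pi(B)\ge c_\pi n^{-|S|}$, uniformly over $|v_0|=1$. Every cell has mass at most one, so (B.1) holds with $T=1+A_0K-\log\pi(B)$. By Lemma 2, the regret is at most $C|S|\log n$ for large $n$. ∎

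### C.3 Proof of Theorem 5

Let $m$ and $L$ be the largest even integers not exceeding $n^{1/3}$ and $(s\log m)/240$, respectively. The condition $n\ge K^C$ makes $m$ exceed any required universal power of $K$. This ensures that the designs below fit into $n-2$ coordinates and that the numerical inequalities hold.

Choose $q=\lfloor(K-1)/s\rfloor$ disjoint sets $G_1,\dots,G_q\subset\{2,\dots,K\}$ of size $s$. Then $qs\ge K/3$. Let $b_g,b_g',O_g$ be the objects of Section C.1 for $G=G_g$. Let panel $g$ be $(b_g,b_g')$, with size $m^2$.

Let $\mu_g$ be the posterior given panels $1,\dots,g-1$. These panels have the same law under $e_1=(1,0,\dots,0)$ as under any probability vector on $G_g$. Probabilities involving $\mu_g$ refer to this law.

*Case 1: for some $g$, we have $\mu_g(O_g)\ge m^{-s/10}$ with probability at least $1/2$.*

Consider the probability vectors $\theta$ on $G_g$ whose first $s-1$ entries are multiples of $9\gamma$ in $[0,1/s]$. There are at least $(9s\gamma)^{-(s-1)}\ge m^{s/5}$ of them. By (C.3), their sets $N_\theta$ are disjoint. So one of them has $E\mu_g(N_\theta)\le m^{-s/5}$, and hence $\mu_g(N_\theta)\le4m^{-s/5}$ with probability at least $3/4$.

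Since $e^{12L}\le m^{s/20}$, the measure $\mu_g$ satisfies (C.4) with probability at least $1/4$. Append the imitation design for this $\theta$ to panels $1,\dots,g-1$, and apply Lemma 3 conditionally on those panels. This gives
$$\mathcal R_n(\pi,s)\ge L/12800\ge cs\log n .$$

*Case 2: for every $g$, we have $\mu_g(O_g)<m^{-s/10}$ with probability more than $1/2$.*

Use all $q$ panels and multiply every $R_j$ by $t\in(0,1]$. The design remains standardised. Let $p_t$ be the density of $y$ under $e_1$, let $\bar p_t$ be the prior predictive density, and put $\Phi(t)={\rm KL}(p_t\|\bar p_t)$.

First take $t=1$. Apply (C.2) to both blocks of panel $g$, with tolerance $\eta$ and with $h_0=0$ and $h_0=1$. The intersection of the two events has probability at least $1/2$ under $e_1$. Its predictive probability given the earlier panels is at most $\mu_g(O_g)+e^{-m/288}$.

For any event, ${\rm KL}(P\|P')\ge P(\mathcal E)\log\{1/P'(\mathcal E)\}-\log2$. So when $\mu_g(O_g)<m^{-s/10}$, the conditional divergence of panel $g$ is at least $(s\log m)/40$. The chain rule gives
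$$\Phi(1)\ge qs(\log m)/80\ge cK\log n .$$
At the other extreme, restricting the prior to $\{|v|\le n\}$ and using (C.1) gives
$$\Phi(n^{-2})\le\log2+1/(4n)\le1 .$$

It remains to connect $\Phi$ with the regret. This is the mismatched estimation identity of Verdú (2010), which we verify here. A centred Gaussian density with covariance $I+tR$ solves
$$2t\,\partial_tp=-{\rm div}(\nabla p+yp),$$
and so does any mixture of such densities. Integration by parts gives
$$2t\,\Phi'(t)=\int p_t\,\|\nabla\log p_t-\nabla\log\bar p_t\|^2 .$$
The calculation is justified because both densities satisfy $\|\nabla\log p\|\le\|y\|$ and $|2t\,\partial_t\log p|\le n+\|y\|^2$.

Since $\hat x_\pi=y+\nabla\log\bar p_t$ and $\hat x_{e_1}=y+\nabla\log p_t$, the right side is the regret at $e_1$. Integrating over $[n^{-2},1]$ yields
$$\mathcal R_n(\pi,1)\log n\ge\Phi(1)-1,$$
and so $\mathcal R_n(\pi,1)\ge cK$. ∎
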